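# BRACE: The Exact Minimum Gap and Optimal Regret for Bandits with Bursty Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian bandits in which a proportion $\varepsilon<\frac12$ of the observations is replaced by arbitrary values. When corruption strikes each observation independently, logarithmic regret requires the gaps to exceed a known constant $\Delta_{\min}$. We ask what happens to this barrier when the same amount of corruption arrives in bursts. Independence turns out to be the unique worst case: any dependence between the corruption times reduces the distance at which two means can be confused. For corruption driven by a two-state Markov chain, we characterise the new minimum gap exactly, through a recursion on planar convex sets. At or below this gap, regret is linear. Above it, we prove a logarithmic lower bound and give an algorithm, BRACE, that attains it. For bursts of mean length $L\to\infty$, the minimum gap is asymptotic to $\theta(\varepsilon)/\sqrt L$, where $\theta(\varepsilon)/\varepsilon\to2.164\ldots$ as $\varepsilon\to0$. This constant is four times the maximum of Dawson's integral.

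## 1 Introduction

In a corrupted bandit, the learner collects the true reward of the arm it pulls, but is sometimes shown an arbitrary number instead. Agrawal, Mathieu, Basu and Maillard (2023) studied this problem for unit-variance Gaussian arms, with each observation corrupted independently with probability $\varepsilon$. They showed that two means can produce the same data exactly when their distance is at most
$$\Delta_{\min}=2\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big).$$
They also introduced a divergence $\mathrm{kl}^\varepsilon_{\mathcal G}$ that measures the cost of exploration beyond this distance.

Faults are seldom independent. An instrument stays broken until it is repaired, and fake reviews come in campaigns. Such bursts give the adversary long runs of observations to control, but they also give the learner long clean runs. The learner is not told which runs are which, and the adversary can disguise their endpoints. It is therefore unclear how much of $\Delta_{\min}$ is due to the amount of corruption and how much to its timing.

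We model bursts by the chain of Gilbert (1960). Fix known parameters $\varepsilon\in(0,\frac12)$ and $\rho\in[0,1)$, and set
$$p=\varepsilon(1-\rho),\qquad q=(1-\varepsilon)(1-\rho),\qquad L=1/q.$$
A hidden indicator $W_t$ moves from $0$ (clean) to $1$ (corrupted) with probability $p$, and back with probability $q$. The stationary corruption rate is $\varepsilon$, and the mean burst length is $L$. A *stream with mean $m$* is an adapted process $(W_t,X_t)$ satisfying
$$\mathbb P(W_t=0,\ X_t\in dx\mid\mathcal F_{t-1})=\big(q+\rho\,1\{W_{t-1}=0\}\big)\,\varphi_m(x)\,dx. \tag{1}$$
When $W_t=1$, the law of $X_t$ is set by a *corruption rule*. The rule may be unbounded and may depend on the entire past.

There are $K\ge2$ arms, with means $m_1,\dots,m_K$. Each has its own indicator, and these start from independent $\mathrm{Ber}(\varepsilon)$ values. Pulling arm $a$ advances its stream by one step: (1) holds with $m=m_a$, conditionally on everything so far. The learner sees only $X_t$. The case $\rho=0$ is independent corruption. Remark 2 treats a single indicator shared by all arms.

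**Regret.** Let $\Delta_a=\max_c m_c-m_a$, and let $N_a(T)$ count the pulls of arm $a$ up to the known horizon $T$. Under corruption rules $\mathbf H$, the expected regret is $\sum_a\Delta_a\mathbb E_{\mathbf H}[N_a(T)]$.

**Notation.** We write $\varphi_m$ for the law $\mathcal N(m,1)$ and for its density, and $\Phi$ for the standard Gaussian distribution function. Also, $Z\sim\varphi_0$, $\mathbf 1=(1,1)$ and $\beta=\varepsilon/(1-\varepsilon)$.

### 1.1 Contributions

Two questions guide the paper.

- *How close can the arms be before bursty corruption forces linear regret?*
- *Beyond that distance, what is the optimal regret?*

Our answers are as follows.

1. *The exact minimum gap.* We characterise the threshold $\Delta_\star(\varepsilon,\rho)$ by the existence of an invariant convex subset of the unit square (Theorem 2). This set also gives an explicit attack that hides the mean perfectly and forever.
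2. *Independence is the unique worst case.* Among all indicator processes with corruption rate $\varepsilon$, Markov or not, only the independent one has confusion distance $\Delta_{\min}$ (Proposition 1).
3. *A sharp law for long bursts.* The quantity $\sqrt L\,\Delta_\star$ converges to a limit determined by a differential inequality. We bound this limit explicitly from both sides, and the bounds agree as $\varepsilon\to0$ (Theorem 3).
4. *Matching regret bounds.* We extend $\mathrm{kl}^\varepsilon_{\mathcal G}$ to a divergence rate, which gives the exact coefficient of $\log T$ whenever all gaps exceed $\Delta_\star$ (Theorems 1 and 4).

### 1.2 Related work

**Bandits with corruption.** Independent contamination is studied by Altschuler et al. (2019), Kapoor et al. (2019) and Basu et al. (2022). The work closest to ours is that of Agrawal et al. (2023), whose two constants we recover at $\rho=0$. Other models constrain the total amount of corruption (Lykouris et al., 2018) or its running proportion (Niss and Tewari, 2020). They place no probability law on its timing.

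**Outliers in patches and batches.** Martin and Yohai (1986) studied the influence of patchy outliers on given time-series estimators. Qiao and Valiant (2018) proved that the optimal error for learning a discrete distribution from untrusted batches of size $k$ has order $\varepsilon/\sqrt k$. Their result suggests the order $\varepsilon/\sqrt L$ here. Their batch boundaries are known and their bounds hold up to constants, whereas our boundaries are random and hidden. To our knowledge, no exact identifiability threshold was previously known for bursty contamination with arbitrary values.

**Dependent data.** Hidden Markov models with fixed emission laws are identifiable under weak conditions (Gassiat et al., 2016), and their memory can improve estimation rates (Zhang and Weinberger, 2022). History-dependent emissions destroy this identifiability. Lecestre (2023) treats robust estimation when the clean data are dependent.

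**Robust testing.** Our attack extends the overlap construction for contamination neighbourhoods that goes back to Huber (1964, 1965). State-dependent least favourable laws also appear in Fauß et al. (2020), for sequential tests on Markov processes. Our scores use the duality between divergence and composite e-values (Grünwald et al., 2024) and the comparison of experiments (Blackwell, 1953). The stages of our algorithm follow the double explore-then-commit idea of Jin et al. (2021).

## 2 Lower bound and KL-divergence under bursty corruption

We first define the divergence that governs regret. We then find exactly where it vanishes.

### 2.1 Problem-dependent lower bound

Let $\mathcal P_n^u(m)$ be the set of Lebesgue densities of $(X_1,\dots,X_n)$ that arise from streams with mean $m$ and $\mathbb P(W_0=0)=u$. For $\Delta\ge0$, define
$$D_n^u(\Delta)=\inf\{\mathrm{KL}(f,g):f\in\mathcal P_n^u(0),\ g\in\mathcal P_n^u(\Delta)\}.$$

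**Lemma 1 (Burst divergence).** *The limit $\mathrm{kl}_\rho(\Delta)=\lim_n D_n^u(\Delta)/n$ exists and does not depend on $u$. It is continuous and nondecreasing in $\Delta$. For every $n$,*
$$D_n^0(\Delta)\le n\,\mathrm{kl}_\rho(\Delta)\le D_n^1(\Delta)\le D_n^0(\Delta)+\frac{\Delta^2}{2p}. \tag{2}$$

At $\rho=0$ the initial state is irrelevant, so (2) gives $\mathrm{kl}_0(\Delta)=D_1^0(\Delta)=\mathrm{kl}^\varepsilon_{\mathcal G}(0,\Delta)$.

**Definition 1 (Minimum gap).** Set $\Delta_\star=\Delta_\star(\varepsilon,\rho)=\sup\{\Delta:\mathrm{kl}_\rho(\Delta)=0\}$. An instance is *separated* if it has a unique best arm and every other arm has $\Delta_a>\Delta_\star$.

**Definition 2 (Uniformly good algorithm).** An algorithm is *uniformly good* if its regret is $o(T^\alpha)$ for every $\alpha>0$, every separated instance and every $\mathbf H$.

**Theorem 1 (Lower bound).**

*(a) Let $0<\Delta\le\Delta_\star$. For every algorithm and every $T$, there are corruption rules and an instance with all suboptimal gaps equal to $\Delta$ on which the regret is at least $(1-1/K)\Delta T$.*

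*(b) On a separated instance, every uniformly good algorithm satisfies, for each suboptimal arm $a$,*
$$\liminf_{T\to\infty}\ \sup_{\mathbf H}\frac{\mathbb E_{\mathbf H}[N_a(T)]}{\log T}\ge\frac1{\mathrm{kl}_\rho(\Delta_a)}.$$

Part (a) shows that Definition 2 cannot be imposed on all instances, even for $\rho=0$. The alternative instance in the proof of (b) must therefore be separated too. We arrange this by lowering the best arm by $\Delta_\star$, a change that corruption can hide completely. The proofs are in Appendix A.

### 2.2 Masks and the hardest corruption

Suppose that one law of the observations is to be explained both by mean $0$ and by mean $\Delta$. Each explanation assigns a posterior probability to the latest observation being clean. Call these probabilities $z=(u,v)$. The adversary must keep both at most $1$ after every possible history. The next definition describes when it can.

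A *gauge* is a convex, positively homogeneous, coordinatewise nondecreasing function $V:[0,\infty)^2\to[0,\infty)$ with $V(u,v)\ge\max(u,v)$. Put
$$G_\Delta V(u,v)=\int V\big(u\varphi_0(x),v\varphi_\Delta(x)\big)\,dx.$$
This is again a gauge, and $G_\Delta V\ge V$ by Jensen's inequality.

**Definition 3 (Mask).** A gauge $V$ is a *$\Delta$-mask* if
$$V(z)\le1\quad\Longrightarrow\quad G_\Delta V(\rho z+q\mathbf 1)\le1.$$

Masks can be sought by a recursion. Start with $V_0=\max$. If $(1-\varepsilon)G_\Delta V_k(\mathbf 1)>1$, stop. Otherwise, let $V_{k+1}$ be the gauge with unit ball
$$\{z\in[0,1]^2:\ G_\Delta V_k(\rho z+q\mathbf 1)\le1\}. \tag{3}$$

**Theorem 2 (Exact minimum gap).** *For $\Delta\ge0$, the following are equivalent.*

1. *$\Delta\le\Delta_\star$.*
2. *The recursion (3) never stops.*
3. *A $\Delta$-mask exists.*
4. *There are streams with means $0$ and $\Delta$, both started from $\mathrm{Ber}(\varepsilon)$, whose infinite observation sequences have the same law.*

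*The mask can be taken symmetric. Moreover, $\Delta_\star$ is nonincreasing in $\rho$, and*
$$0<2\Phi^{-1}\Big(\frac1{2(1-p)}\Big)\le\Delta_\star\le\Delta_{\min}.$$

A mask yields the common law explicitly. Start at $z_0=(1-\varepsilon)\mathbf 1$. Given $z_{t-1}$, put $(\bar u,\bar v)=\rho z_{t-1}+q\mathbf 1$ and set
$$f(x_t\mid x_{<t})=\frac{V(\bar u\varphi_0(x_t),\bar v\varphi_\Delta(x_t))}{G_\Delta V(\bar u,\bar v)},\qquad z_t=\frac{(\bar u\varphi_0(x_t),\bar v\varphi_\Delta(x_t))}{f(x_t\mid x_{<t})}. \tag{4}$$
For $\rho=0$ and $V=\max$, this is the familiar normalised maximum of two Gaussian densities.

The inequality $\Delta_\star\le\Delta_{\min}$ is strict for every $\rho>0$. This is a case of a more general fact.

**Proposition 1 (Independence is the unique worst case).** *Fix any law of a binary process $W$ with $\mathbb P(W_t=1)=\varepsilon$ for all $t$. Say that $X$ has mean $m$ if, given all of $W$ and $X_{<t}$, the law of $X_t$ is $\varphi_m$ on $\{W_t=0\}$. Consider the supremum of the distances between two means that can give $X$ the same law. It equals $\Delta_{\min}$ if the $W_t$ are mutually independent, and is strictly smaller otherwise.*

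**Remark 1 (The attack must vary).** For $\rho>0$, a fixed outlier law $H$ cannot hide the mean. The law of $(X_1,X_2)$ minus the product of its marginals is $\rho\varepsilon(1-\varepsilon)(H-\varphi_m)^{\otimes2}$, which determines $H-\varphi_m$ up to sign. A rival explanation with a fixed outlier law must then have $\varphi_{m'}=\varphi_m$ or $\varphi_{m'}=(1-2\varepsilon)\varphi_m+2\varepsilon H$. Comparing tails gives $m'=m$.

### 2.3 The case of long bursts

Call $h:[-1,1]\to\mathbb R$ a *$\theta$-profile* if $V(u,v)=\frac{u+v}2\,h\big(\frac{v-u}{v+u}\big)$ is a symmetric gauge, $h'$ is locally Lipschitz on $(-1,1)$, and
$$\frac{\theta^2}8(1-\eta^2)^2\,h''(\eta)\le h(\eta)\big(1+\beta-h(\eta)+\eta h'(\eta)\big)\quad\text{a.e.} \tag{5}$$
Let $\theta(\varepsilon)$ be the supremum of the $\theta>0$ that admit a profile.

Dawson's integral $F(x)=e^{-x^2}\int_0^xe^{s^2}ds$ attains its maximum at $x_0=0.9241\ldots$, where $2x_0F(x_0)=1$. Put $c_\star=4F(x_0)=2/x_0=2.164\ldots$

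**Theorem 3 (Minimum gap for long bursts).** *For every $\varepsilon\in(0,\frac12)$,*
$$\lim_{\rho\to1}\sqrt L\,\Delta_\star(\varepsilon,\rho)=\theta(\varepsilon),\qquad c_\star\beta\le\theta(\varepsilon)\le c_\star\beta\,\frac{\sqrt{1+\beta}}{1-\beta^2}.$$
*In particular, $\theta(\varepsilon)=c_\star\varepsilon+O(\varepsilon^2)$ as $\varepsilon\to0$.*

The proof is in Appendix B.

**Where the constant comes from.** Informally, the difference between the two posteriors is close to an Ornstein–Uhlenbeck process when $\varepsilon$ is small. The adversary must confine it to a narrow band. After a time change, this becomes a problem about Brownian motion between square-root boundaries. Indeed, $\sqrt2\,x_0=1.3069\ldots$ is the best constant of Davis (1976) in $\mathbb E|B_\tau|\le C\,\mathbb E\sqrt\tau$. Our proof does not use this connection.

**Bursts also have a cost.** Corrupt each of two means with samples from the other. Data processing then gives, for every $\Delta$,
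$$\mathrm{kl}_\rho(\Delta)\le(1-\varepsilon)\,d(p,q)+\varepsilon\,d(q,p),$$
where $d$ is the Bernoulli divergence. At fixed $\varepsilon$, the right side is $O(1/L)$. Long bursts thus make much closer arms distinguishable, while forcing at least order $L\log T$ pulls of every suboptimal arm.

## 3 BRACE: Algorithm and analysis

Below $\Delta_{\min}$, the marginal law of the observations need not determine the order of two means. An algorithm that reaches $\Delta_\star$ has to use their joint law. BRACE (Burst-Robust Arm Certification and Elimination) does so through scores on blocks of consecutive observations.

### 3.1 Algorithm design: Elimination with block scores

**Lemma 2 (Block scores).** *Let $m<\ell$ and $0<\gamma<\mathrm{kl}_\rho(\ell-m)$. There are a power of two $n$ and a bounded Borel function $\psi:\mathbb R^n\to\mathbb R$ such that, for every stream and every initial state,*
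$$\mathbb E\,e^{\psi(X_1,\dots,X_n)}\le1\ \text{ if the mean is at least }\ell,\qquad \mathbb E\,\psi(X_1,\dots,X_n)\ge n\gamma\ \text{ if the mean is at most }m.$$

We call $\psi$ an *upper test at $\ell$*. Reflection gives a *lower test at $\ell$* when $m>\ell$. Enumerate the rational triples $(m,\ell,\gamma)$ with $0<\gamma<\mathrm{kl}_\rho(|\ell-m|)$, and let $(\psi_i,n_i)_{i\ge1}$ be the corresponding tests.

Arms are pulled in batches of $b$ consecutive rounds, where $b$ is the power of two in $[\sqrt{\log T},2\sqrt{\log T})$. We use the tests with $i\le b$ and $n_i\le b$. Test $i$ *fires at level $\lambda$* on an arm once the sum of $\psi_i$ over that arm's successive blocks of length $n_i$ has reached $\lambda+i$.

Let $\overline m_a(\lambda)$ be the smallest $\ell$ among the upper tests that have fired on arm $a$, or $+\infty$ if there is none. Let $\underline m_a(\lambda)$ be the largest $\ell$ among the lower tests that have fired, or $-\infty$ if there is none.

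> **Algorithm 1: BRACE.** Input: $T,K,\varepsilon,\rho$.
>
> 1. Give every arm one batch. Choose $J\in\arg\max_a\underline m_a(\sqrt b)$.
> 2. Give arm $J$ another $b^3$ batches. Declare all arms active.
> 3. Repeat until time $T$:
>    - While more than one arm is active, remove any arm $a$ with $\overline m_a(\log T)\le\max_{c\ne a}\underline m_c(\log T)+\Delta_\star$.
>    - Give every active arm one batch.

The rule removes an arm once it is certified not to lead by more than $\Delta_\star$. On a separated instance, such an arm is suboptimal.

### 3.2 Theoretical results: Regret upper bound

**Theorem 4 (Asymptotic optimality).** *On every separated instance and for every suboptimal arm $a$, BRACE satisfies*
$$\limsup_{T\to\infty}\ \sup_{\mathbf H}\frac{\mathbb E_{\mathbf H}[N_a(T)]}{\log T}\le\frac1{\mathrm{kl}_\rho(\Delta_a)}.$$

Lemma 2 and Theorem 4 are proved in Appendix C. The main difficulty lies in the lemma. A single score must achieve nearly the optimal rate against every corruption rule, every hidden initial state and a whole half-line of means.

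**Remark 2 (One chain for all arms).** Suppose instead that a single indicator advances in every round, whichever arm is pulled. The minimum gap is still $\Delta_\star$. Each batch remains a stream, so the proof of Theorem 4 is unchanged. For $\Delta\le\Delta_\star$, take the instances $(\Delta,0,0,\dots)$ and $(0,\Delta,0,\dots)$, and run (4) with the two candidate densities of the pulled arm. The mask inequality persists when those densities are swapped, by reflection, or equal, since $V\le G_\Delta V$. The two histories have the same law, so one instance has regret at least $\Delta T/2$.

## 4 Numerical illustration

The table evaluates the closed-form bounds of Theorem 3. It involves no simulation.

| $\varepsilon$ | $\Delta_{\min}$ | Interval containing $\lim\sqrt L\,\Delta_\star$ |
|---|---|---|
| 0.01 | 0.0253 | [0.0218, 0.0220] |
| 0.1 | 0.279 | [0.240, 0.257] |
| 0.2 | 0.637 | [0.541, 0.646] |

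For comparison, one could average blocks of $n$ observations and treat every block touched by a burst as an outlier. For small $\varepsilon$ and large $L$, this reduction requires a gap of about $\sqrt{2\pi}\,\varepsilon(1+n/L)/\sqrt n$. The best choice, $n=L$, gives $5.01\,\varepsilon/\sqrt L$, which is more than twice the true threshold.

## 5 Discussion and open questions

The minimum gap of a corrupted bandit depends on the timing of the corruption as well as its amount. For Markov bursts, we have determined this gap, its long-burst limit and the optimal regret above it.

Several questions remain. Our scores come from a minimax theorem, and we do not claim that they can be computed efficiently. For a shared chain we know the threshold but not the optimal coefficient of $\log T$, since spacing out the pulls may help. Finally, our attack reacts to past observations. Theorem 4 also covers time-varying outlier laws fixed in advance, but the minimum gap for that weaker adversary may be smaller when $\rho>0$.

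## Appendix A. Proofs for Sections 2.1 and 2.2: Lower bound and hardest corruption

### A.1 Which laws can be observed

For a density $f$ on $\mathbb R^n$, let $f_t$ be the marginal of its first $t$ coordinates, with $f_0=1$. Given $m$ and $u$, define
$$f_0^\circ=u,\qquad f_t^\circ=(qf_{t-1}+\rho f_{t-1}^\circ)\,\varphi_m(x_t). \tag{6}$$

**Lemma 3.** *We have $f\in\mathcal P_n^u(m)$ if and only if $f_t^\circ\le f_t$ a.e. for all $t\le n$. In that case, $f$ is produced by a corruption rule that depends only on past observations.*

*Proof.* By (1) and induction, $f_t^\circ$ is the sub-density of $(X_1,\dots,X_t)$ on $\{W_t=0\}$. This proves necessity. For sufficiency, draw corrupted values from the conditional density
$$\frac{f_t-f_t^\circ}{(1-q)f_{t-1}-\rho f_{t-1}^\circ}.$$
The denominator is at least $pf_{t-1}$ and is the integral of the numerator in $x_t$. Use any density where it vanishes. By induction, the clean and corrupted sub-densities are $f_t^\circ$ and $f_t-f_t^\circ$. ∎

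We will use five properties.

- **(P1)** The set $\mathcal P_n^u(m)$ is convex and shrinks as $u$ increases. This follows from (6).
- **(P2)** For $f\in\mathcal P_{n+n'}^0(m)$, the conditional density of the last $n'$ coordinates given the first $n$ lies a.s. in $\mathcal P_{n'}^0(m)$. Also, the product of members of $\mathcal P_n^1(m)$ and $\mathcal P_{n'}^1(m)$ lies in $\mathcal P_{n+n'}^1(m)$. Both follow by restarting (6) from $f_n^\circ/f_n\in[0,1]$.
- **(P3)** For every density $f$ on $\mathbb R^n$, some $r\in\mathcal P_n^0(m)$ satisfies $r\ge c_nf$, where $c_n=(1-q)^n$. To see this, use the conditional densities of $f$ as the corruption rule.
- **(P4)** Every member of $\mathcal P_n^0(m)$ is within $L^1$ distance $n|m-m'|$ of a member of $\mathcal P_n^0(m')$. To see this, keep the corruption rule and couple the clean samples.
- **(P5)** For $0\le\alpha<1$ and independent standard Gaussians $Z_t$, the map $X_t\mapsto\alpha X_t+\sqrt{1-\alpha^2}Z_t$ turns any stream with mean $m$ into a stream with mean $\alpha m$ that has densities.

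### A.2 Proof of Lemma 1

By (P2) and the chain rule, $D_n^0$ is superadditive and $D_n^1$ is subadditive. By (P1), $D_n^0\le D_n^u\le D_n^1\le n\Delta^2/2$.

Take $f\in\mathcal P_n^0(0)$ and $g\in\mathcal P_n^0(\Delta)$. Build two streams from $W_0=0$ as follows. Wait until the first corrupted time $\sigma$, emit a $\varphi_0$ sample, and then follow the rule for $f$ or $g$, respectively. In both streams, $\sigma$ is geometric with mean $1/p$. Given $\sigma$, the divergence between the first $n$ observations is at most $(\sigma-1)\Delta^2/2+\mathrm{KL}(f,g)$. Joint convexity gives $D_n^1\le D_n^0+\Delta^2/(2p)$. Fekete's lemma now yields the limit and (2).

Monotonicity follows from (P5) and data processing.

For continuity, keep $f,g$ as above and fix $\Delta'\ge0$. Choose $g'\in\mathcal P_n^0(\Delta')$ close to $g$ by (P4), and $r\in\mathcal P_n^0(\Delta')$ with $r\ge c_nf$ by (P3). For $\delta\in(0,1)$, using the candidate $(1-\delta)g'+\delta r$ gives
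$$D_n^0(\Delta')\le\int f\log\frac f{(1-\delta)g'+\delta c_nf}\le\mathrm{KL}(f,g)+\log\frac1{1-\delta}+\frac{n|\Delta-\Delta'|}{\delta c_n}.$$
In the last step, replacing $g'$ by $g$ changes the logarithm by at most $|g-g'|/(\delta c_nf)$. Exchanging $\Delta$ and $\Delta'$ shows that $D_n^0$ is continuous. By (2), $D_n^0/n\to\mathrm{kl}_\rho$ locally uniformly. ∎

### A.3 Proof of Theorem 2

Write $G=G_\Delta$ and $z_\star=(1-\varepsilon)\mathbf 1$. The map $z\mapsto\rho z+q\mathbf 1=z_\star+\rho(z-z_\star)$ has fixed point $z_\star$. So whenever the recursion continues, (3) is a closed, convex, downward-closed set containing $z_\star$. It therefore defines a gauge.

**(1) ⇒ (2).** Suppose that the recursion stops at step $k$. If $\rho=0$, then necessarily $k=0$. Choose $s\ge1$ such that
$$c:=(1-\varepsilon)(1-\rho^s)\,GV_k(\mathbf 1)-1>0,$$
and put $n=s+k$. For $f\in\mathcal P_n^0(0)$ and $g\in\mathcal P_n^0(\Delta)$, define
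$$\delta=\|f-g\|_1,\quad \zeta_t=(f_t^\circ,g_t^\circ),\quad w_t=\min(f_t,g_t),\quad e_j=\int\big(V_j(\zeta_{n-j})-w_{n-j}\big)_+.$$
Lemma 3 gives $e_0\le\delta$.

Fix $j<k$, let $t=n-j-1$, and put $E=\int(V_j(\zeta_{t+1})-w_{t+1})_+\,dx_{t+1}$. By (6) and monotonicity,
$$GV_j(\rho\zeta_t+qw_t\mathbf 1)\le\int V_j(\zeta_{t+1})\,dx_{t+1}\le w_t+E.$$
Set $y=\max(f_t,g_t)+E/\rho$. The recursion did not stop at $j$, so $q\,GV_j(\mathbf 1)\le1-\rho$. Subadditivity gives
$$GV_j(\rho\zeta_t+qy\mathbf 1)\le w_t+E+(1-\rho)(y-w_t)\le y.$$
Both coordinates of $\zeta_t$ are at most $y$, so (3) yields $V_{j+1}(\zeta_t)\le y$. Integrating gives $e_{j+1}\le\delta+e_j/\rho$. Hence $e_k\le C\delta$, with $C$ independent of $f$ and $g$.

On the other hand, $\mathbb P(W_s=0)=(1-\varepsilon)(1-\rho^s)$ in both streams. Jensen's inequality in the first $s-1$ coordinates gives
$$1+e_k\ge\int V_k(\zeta_s)\ge\mathbb P(W_s=0)\,GV_k(\mathbf 1)=1+c.$$
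Thus $\delta\ge c/C$. By Pinsker's inequality $D_n^0(\Delta)>0$, and by (2) $\mathrm{kl}_\rho(\Delta)>0$. Lemma 1 shows that $\mathrm{kl}_\rho$ vanishes on $[0,\Delta_\star]$, so $\Delta>\Delta_\star$.

**(2) ⇒ (3).** By induction, the $V_k$ are symmetric and increase with $k$. Their unit balls contain $z_\star$, so $V_k\le(1+\beta)\max$. Their limit $V$ is a symmetric gauge. If $V(z)\le1$, then $GV_k(\rho z+q\mathbf 1)\le1$ for every $k$. By monotone convergence, $V$ is a mask.

**(3) ⇒ (4).** Since $V\le GV$, the unit ball of a mask is invariant under $z\mapsto\rho z+q\mathbf 1$. It is closed and contains $0$, so it contains $z_\star$. In (4), induction gives $V(z_t)=GV(\bar u,\bar v)\le1$. By (6), the two coordinates of $z_t$ are the ratios $f_t^\circ/f_t$ computed with means $0$ and $\Delta$. Both are at most $1$, so Lemma 3 produces this law under either mean.

**(4) ⇒ (1).** By (P5) and (P1), $D_n^0(\alpha\Delta)=0$ for all $n$ and all $\alpha<1$. Continuity gives $\mathrm{kl}_\rho(\Delta)=0$.

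**The remaining claims.** We have $GV_0(\mathbf 1)=2\Phi(\Delta/2)$. The recursion therefore stops at once if $\Delta>\Delta_{\min}$. Since $\rho+q=1-p$, the gauge $V_0$ is a mask whenever $2(1-p)\Phi(\Delta/2)\le1$.

Finally, let $\rho'<\rho$. The point $z_\star+\rho'(z-z_\star)$ lies on the segment from $z_\star$ to $z_\star+\rho(z-z_\star)$. By convexity of $GV$, a mask for $\rho$ is also a mask for $\rho'$. ∎

### A.4 Proof of Theorem 1

All rules used here depend only on the past observations of the same arm. The observation sequences of different arms are then independent.

**(a)** Give every arm the common law from Theorem 2. The $K$ instances with one mean equal to $\Delta$ and the others equal to $0$ then give the same law to the history. Some arm receives at most $T/K$ pulls in expectation. Take the instance in which that arm is best.

**(b)** We adapt the change of measure of Lai and Robbins (1985). Let arm $1$ be best and fix $\delta>0$. Define an alternative by
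$$m_1'=m_1-\Delta_\star,\qquad m_a'=m_1+\delta,$$
leaving the other means unchanged. This instance is separated, with best arm $a$.

By Theorem 2, arm $1$ can be given the same observation law in both instances. Treat the unchanged arms identically too. By Lemma 1, choose $n$, $f\in\mathcal P_n^1(m_a)$ and $g\in\mathcal P_n^1(m_a')$ with
$$\mathrm{KL}(f,g)\le n\big(\mathrm{kl}_\rho(\Delta_a+\delta)+\delta\big).$$
By (P1) and (P2), arm $a$ can emit independent blocks with density $f$ in the original instance and $g$ in the alternative.

Reveal each block in full when its first observation is requested. The chain rule then bounds the divergence between the histories by $(\mathbb E N_a(T)/n+1)\,\mathrm{KL}(f,g)$.

Let $\mathcal E=\{N_a(T)\le T/2\}$. Uniform goodness gives $\mathbb P(\mathcal E)\to1$ and $\mathbb P'(\mathcal E)=o(T^{\alpha-1})$ for every $\alpha>0$. By data processing, the same divergence is at least
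$$\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2\ge(1-o(1))\log T.$$
Compare the two bounds and let $\delta\to0$. ∎

### A.5 Proof of Proposition 1

Centre the means at $\pm\Delta/2$. Under a common law, each marginal dominates $(1-\varepsilon)\max(\varphi_{-\Delta/2},\varphi_{\Delta/2})$. This measure has mass $2(1-\varepsilon)\Phi(\Delta/2)$, so $\Delta\le\Delta_{\min}$. Independent indicators attain this value, by Theorem 2 with $\rho=0$.

Conversely, suppose that common laws exist along a sequence $\Delta\to\Delta_{\min}$. Write $\pi(S)=\mathbb P(W_s=0\text{ for all }s\in S)$. To prove independence, it suffices to show that
$$\pi(S\cup\{t\})=(1-\varepsilon)\pi(S)\quad\text{for all finite nonempty }S\text{ and }t>\max S. \tag{7}$$

Along the sequence, each marginal exceeds the measure above by mass $o(1)$. Under either mean, therefore,
$$\mathbb P(W_s=1,\ |X_s|\le r)\le Cr^2+o(1).$$
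Likewise, $\mathbb P(W_t=1,X_t\le0)=o(1)$ under the negative mean, and $\mathbb P(W_t=1,X_t>0)=o(1)$ under the positive mean.

Fix $r_s\in(0,1)$ for $s\in S$. Put $\mathcal E=\{|X_s|\le r_s\text{ for all }s\in S\}$ and $\Pi=\prod_{s\in S}\mathbb P(|Z+\Delta/2|\le r_s)$. Splitting on the last corrupted index in $S$ shows that, under either mean,
$$\mathbb P(\mathcal E,\ W_s=1\text{ for some }s\in S)\le\kappa+o(1),\qquad\kappa=C\sum_{s\in S}r_s^2\prod_{s'\in S,\,s'>s}r_{s'}.$$
Hence $\mathbb P(\mathcal E)=\pi(S)\Pi+O(\kappa)+o(1)$.

Now compute $\mathbb P(\mathcal E,X_t\le0)$ under the negative mean and $\mathbb P(\mathcal E,X_t>0)$ under the positive mean. Adding them gives
$$\mathbb P(\mathcal E)=2\Phi(\Delta/2)\,\pi(S\cup\{t\})\,\Pi+O(\kappa)+o(1).$$
Pass to the limit and divide by $\Pi$, which is at least a constant times $\prod_s r_s$. This yields
$$\Big|\pi(S)-\frac{\pi(S\cup\{t\})}{1-\varepsilon}\Big|\le C'\sum_{s\in S}\frac{r_s}{\prod_{s'\in S,\,s'<s}r_{s'}}.$$
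Give the $i$th element of $S$ the radius $r^{2^i}$. Every summand then equals $r^2$. Letting $r\to0$ proves (7). ∎

## Appendix B. Proof of Theorem 3: Long bursts

### B.1 Two coordinate systems

For a symmetric gauge $V$, put $\xi=\log(v/u)$ and $\eta=\tanh(\xi/2)$, and write
$$V(u,v)=\tfrac{u+v}2\,h(\eta)=\sqrt{uv}\,\nu(\xi),\qquad M=1+\beta-h+\eta h'.$$
At corners of $h$, use its right derivative. We regard $M$ as a function of $\eta$, $\xi$ or $z=(u,v)$, as convenient. The quantity $h-\eta h'$ is the inner product of $\mathbf 1$ with a subgradient of $V$, so it lies in $[0,V(\mathbf 1)]$.

Let $V(z)=1$ and $\bar z=\rho z+q\mathbf 1$. Since $\rho+q(1+\beta)=1$, the subgradient inequalities at $\rho z$ and at $\bar z$ give
$$1-qM(z)\le V(\bar z)\le1-qM(\bar z). \tag{8}$$
We use the first inequality only when both coordinates of $z$ are positive.

The identity $\sqrt{\varphi_0\varphi_\Delta}=e^{-\Delta^2/8}\varphi_{\Delta/2}$ gives
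$$G_\Delta V(u,v)=\sqrt{uv}\,e^{-\Delta^2/8}\,\mathbb E\,\nu(\xi+\Delta Z). \tag{9}$$
Differentiating $\nu=\cosh(\xi/2)\,h(\eta)$ gives $\nu''-\nu/4=h''/(4\cosh^3(\xi/2))$. Thus (5) is equivalent to
$$\frac{\theta^2}2\Big(\nu''-\frac\nu4\Big)\le\nu M. \tag{10}$$

For a profile, $M$ is bounded away from zero. Indeed, (5) gives $M\ge0$, and $M'=\eta h''$ shows that $M$ is nondecreasing in $|\eta|$. If $M(0)=0$, then (5) and Grönwall's inequality give $M\equiv0$. This forces $h\equiv1+\beta<2$, contradicting $h(1)=V(0,2)\ge2$.

### B.2 From a profile to a mask

Take a $\theta$-profile, fix $0<\theta'<\theta$, and put $\Delta=\theta'\sqrt q$. By monotonicity and homogeneity of $V$, the function $\log\nu$ is $\frac12$-Lipschitz. The function $\log M$ is bounded, continuous and monotone on each half-line, so it is uniformly continuous in $\xi$.

The heat equation and (10) now give, uniformly in $\xi$ as $q\to0$,
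$$e^{-\Delta^2/8}\,\mathbb E\nu(\xi+\Delta Z)-\nu(\xi)=\frac12\int_0^{\Delta^2}e^{-s/8}\,\mathbb E\Big(\nu''-\frac\nu4\Big)(\xi+\sqrt sZ)\,ds\le(1+o(1))\frac{\Delta^2}{\theta^2}\,\nu(\xi)M(\xi).$$
For small $q$, it follows from (9) that $G_\Delta V\le(1+qM)V$ in the open quadrant. By (8), whenever $V(z)=1$,
$$G_\Delta V(\bar z)\le(1+qM(\bar z))(1-qM(\bar z))\le1.$$
Monotonicity extends this to $V(z)\le1$, so $V$ is a mask. Hence $\liminf\sqrt L\,\Delta_\star\ge\theta(\varepsilon)$.

### B.3 From masks to a profile

Let $\theta>0$, and suppose that $\Delta_j=\theta\sqrt{q_j}\le\Delta_\star$ along a sequence $q_j\to0$. Take symmetric $\Delta_j$-masks $V^j$. They satisfy $V^j(\mathbf 1)\le1+\beta$, so they are uniformly Lipschitz. Along a subsequence, they converge locally uniformly to a symmetric gauge $V$.

Fix a compact interval of values of $\xi$. For large $j$, the intermediate value theorem shows that each $\xi$ in this interval is the log-ratio of $\bar z=\rho_jz+q_j\mathbf 1$ for some $z$ with $V^j(z)=1$. Here $\|\bar z-z\|=O(q_j)$. The mask property, (8) and (9) give
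$$\frac{e^{-\Delta_j^2/8}\,\mathbb E\nu_j(\xi+\Delta_jZ)-\nu_j(\xi)}{q_j}\le\frac{\nu_j(\xi)\,M_j(z)}{V^j(\bar z)}. \tag{11}$$
The right side is bounded uniformly in $j$ on the interval. It tends to $\nu(\xi)M(\xi)$ wherever $h$ is differentiable, because subgradients of convergent convex functions converge at such points.

Integrate (11) against a smooth, compactly supported $\chi\ge0$. On the left, move the Gaussian convolution onto $\chi$. Since $\nu_j(\xi)\le2e^{|\xi|/2}$, the integral converges to $\frac{\theta^2}2\int\nu\,(\chi''-\chi/4)$. By the reverse Fatou lemma, this limit is at most $\int\nu M\chi$.

Thus (10) holds in the sense of distributions. Since $h$ is convex, $\nu''-\nu/4$ is a nonnegative measure, and (10) shows that it has a locally bounded density. So $h$ is a $\theta$-profile. Hence $\limsup\sqrt L\,\Delta_\star\le\theta(\varepsilon)$.

### B.4 Bounds on $\theta(\varepsilon)$

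**Lower bound.** Let $\theta=c_\star\beta=2\beta/x_0$. Define an even continuous function $h$ by $h=1+|\eta|$ for $|\eta|\ge\beta$, and
$$h''(\eta)=\frac{2x_0^2}\beta\,e^{x_0^2(\eta^2/\beta^2-1)}\quad\text{for }|\eta|<\beta.$$
Since $\int_0^\beta h''=2x_0F(x_0)=1$, the function $h$ is $C^1$ and convex, with $|h'|\le1$ and $h\ge1+|\eta|$. The associated $V$ is convex and dominates $\max$. Its partial derivatives, $\frac12(h-(1+\eta)h')$ and $\frac12(h+(1-\eta)h')$, are nonnegative. So $V$ is a gauge.

For $|\eta|>\beta$, we have $h''=0$ and $M=\beta$. For $|\eta|<\beta$, integrating $M'=\eta h''$ gives
$$M=\beta e^{x_0^2(\eta^2/\beta^2-1)}=\theta^2h''/8.$$
As $h\ge1$, inequality (5) holds.

**Upper bound.** Take any $\theta$-profile. We have $h(0)=1+\beta-M(0)<1+\beta\le h(\beta)$. Let $\eta_1\in(0,\beta]$ be the first point at which $h=1+\beta$. On $[0,\eta_1]$, inequality (5) gives
$$h''\le AM,\qquad A=\frac{8(1+\beta)}{\theta^2(1-\beta^2)^2}.$$
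Put $R=h'/M$. Then $R(0)=0$ and $R(\eta_1)=1/\eta_1$. On this interval, $1-\eta R=(1+\beta-h)/M\ge0$, so
$$R'=\frac{h''}M(1-\eta R)\le A(1-\eta R).$$
Multiplying by $e^{A\eta^2/2}$ and integrating gives $R(\eta)\le\sqrt{2A}\,F(\eta\sqrt{A/2})$. Therefore
$$\frac1\beta\le R(\eta_1)\le\sqrt{2A}\,F(x_0)=\frac{c_\star\sqrt{1+\beta}}{\theta(1-\beta^2)}.$$
Rearranging completes the proof. ∎

## Appendix C. Proofs of results from Section 3

### C.1 Reduction to the boundary means

For $\Delta>0$, define the convex hulls
$$\mathcal A=\operatorname{conv}\bigcup_{m\le0}\mathcal P_n^0(m),\qquad\mathcal B_\Delta=\operatorname{conv}\bigcup_{m\ge\Delta}\mathcal P_n^0(m).$$

**Lemma 4.** *For all $f\in\mathcal A$ and $g\in\mathcal B_\Delta$, we have $\mathrm{KL}(f,g)\ge D_n^0(\Delta)$.*

*Proof.* Let $P$ and $P'$ be finite mixtures of unit-variance Gaussians, with means at most $0$ and at least $\Delta$, respectively. We first construct a Markov kernel that sends $(P,P')$ to $(\varphi_0,\varphi_\Delta)$.

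Given $x$, run a Brownian bridge $B$ from $0$ to $x$ over $[0,1]$. If $x\sim P$, then $B$ is a Brownian motion with a random constant drift. In its own filtration, its drift is the posterior mean $\mu(s,B_s)\le0$. If $x\sim P'$, the corresponding drift is $\mu'(s,B_s)\ge\Delta$. Define $\tau\le1$ by $\int_0^\tau(\mu'-\mu)^2ds=\Delta^2$, and output
$$\frac1\Delta\int_0^\tau(\mu'-\mu)(dB_s-\mu\,ds).$$
By the Dambis–Dubins–Schwarz theorem, this has law $\varphi_0$ under $P$ and $\varphi_\Delta$ under $P'$. It equals $\Delta/2+\Delta^{-1}\log\Lambda_\tau$, where $\Lambda_s$ is the likelihood ratio of the two path laws. Since $\Lambda_s$ is a ratio of finite exponential sums in $B_s$, the kernel is measurable in the mixture weights.

Realise $f$ by first drawing one of its mixture components and then running that stream. Given $X_{<t}$ and $W_t=0$, the observation $X_t$ has a mixture law $P$ as above. In the same way, $g$ defines a mixture $P'$ for that history. Where these are undefined, use $\varphi_0$ and $\varphi_\Delta$. Apply the corresponding kernel to $X_t$, with fresh randomness, to obtain $\tilde X_t$.

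Under $f$, the law of $\tilde X_t$ given $\tilde X_{<t}$ and $W_t=0$ is $\varphi_0$. Moreover,
$$\mathbb P(W_t=0\mid W_{t-1},\tilde X_{<t})=q+\rho1\{W_{t-1}=0\}.$$
The vector $\tilde X$ has a density, because each kernel sends laws dominated by $P$ to laws dominated by $\varphi_0$. Its clean sub-densities therefore obey (6), and Lemma 3 places its density in $\mathcal P_n^0(0)$. Under $g$, the same transformation gives a member of $\mathcal P_n^0(\Delta)$. Data processing concludes the proof. ∎

### C.2 Proof of Lemma 2

By translation, take $m=0$. By Lemma 1, choose $\alpha\in(0,1)$ and a power of two $n$ with $D:=D_n^0(\alpha\ell)>n\gamma$. For $f\in\mathcal A$ and $g\in\mathcal B_{\alpha\ell}$, put
$$\Gamma(\psi;f,g)=\int f\psi-\int g\,(e^\psi-1).$$
Choose $\delta\in(0,1)$ and $B\ge\log(1/(\delta c_n))$ such that $D-e^{-B}-\delta/(1-\delta)\ge n\gamma$.

Fix $f$ and $g$. By (P3), there is $g'=(1-\delta)g+\delta r\in\mathcal B_{\alpha\ell}$ with $g'\ge\delta c_nf$. Let $\psi=\max(-B,\log(f/g'))$, with $\psi=-B$ where $f=0$. Then $|\psi|\le B$, and Lemma 4 gives $\int f\psi\ge D$. Also $\int ge^\psi\le e^{-B}+1/(1-\delta)$. Hence
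$$\inf_{f,g}\ \max_{\|\psi\|_\infty\le B}\Gamma(\psi;f,g)\ge n\gamma.$$

We use the minimax theorem of Fan (1953) in the following form. Maximum and infimum commute for a real function that is concave and upper semicontinuous on a compact convex set in its first argument, and convex on a convex set in its second.

Here the ball of $L^\infty$ is weak-* compact, and $\Gamma$ is affine in $(f,g)$. It is concave and weak-* upper semicontinuous in $\psi$, because $\int ge^\psi=\sup_{\chi\in L^\infty}\int ge^\chi(1+\psi-\chi)$. So a single bounded $\psi_0$ satisfies $\Gamma(\psi_0;f,g)\ge n\gamma$ for all $f,g$.

Let $C=\sup_g\int ge^{\psi_0}$ and $\psi_1=\psi_0-\log C$. Then $\int ge^{\psi_1}\le1$ for all $g$, and $\int f\psi_1\ge n\gamma+C-1-\log C\ge n\gamma$ for all $f$. Finally, set
$$\psi(x)=\mathbb E\,\psi_1\big(\alpha x+\sqrt{1-\alpha^2}\,\mathbf Z\big),\qquad\mathbf Z\sim\mathcal N(0,I_n).$$
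By (P1), (P5) and Jensen's inequality, $\psi$ has both required properties for every stream, including streams without densities. ∎

### C.3 Proof of Theorem 4

For the analysis, continue the run beyond $T$ by giving batches to all arms in turn. Conditionally on the past, every block is the beginning of a stream, so Lemma 2 applies to it. All constants below are independent of $T$ and $\mathbf H$.

**False firings.** Call a firing on arm $c$ *false* if it comes from an upper test with $\ell\le m_c$ or a lower test with $\ell\ge m_c$. For such a test, the exponential of the running sum is a nonnegative supermartingale. By Ville's inequality, the probability of any false firing at level $\lambda$ is at most
$$K\sum_{i\ge1}e^{-\lambda-i}\le Ke^{-\lambda}.$$
Without false firings, $\underline m_c(\lambda)<m_c<\overline m_c(\lambda)$ for all arms at all times.

**Two tests suffice.** Let arm $1$ be best. Fix a suboptimal arm $a$ and a rational $\gamma\in(0,\mathrm{kl}_\rho(\Delta_a))$. By continuity, there are rationals $m_a<m<\ell<m_1$ with $\mathrm{kl}_\rho(\ell-m)>\gamma$. They define an upper test at $\ell$ whose drift on arm $a$ is at least $\gamma$ per observation.

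Since the instance is separated, we can also choose rationals $\ell'$ and $m'$ with
$$\max\Big(\ell-\Delta_\star,\ \max_{c\ne1}m_c\Big)<\ell'<m'-\Delta_\star,\qquad m'<m_1.$$
As $\mathrm{kl}_\rho(m'-\ell')>0$, there is a lower test at $\ell'$ with positive drift on arm $1$. Both tests are in use once $T$ is large.

Let $\tau$ be the number of pulls of arm $a$ until the upper test fires at level $\log T$. Let $\sigma(\lambda)$ be the number of pulls of arm $1$ until the lower test fires at level $\lambda$. The scores are bounded, so optional stopping and the Azuma–Hoeffding inequality give
$$\mathbb E\tau\le\frac{\log T}\gamma+C,\qquad\mathbb P(\sigma(\lambda)>t)\le Ce^{-t/C}\quad\text{for }t\ge C(\lambda+1). \tag{12}$$

**The candidate.** Suppose that $\sigma(\sqrt b)\le b$ and that no false firing occurs at level $\sqrt b$. Then after Step 1, $\underline m_1(\sqrt b)\ge\ell'>\underline m_c(\sqrt b)$ for all $c\ne1$. Hence $\mathbb P(J\ne1)=O(e^{-\sqrt b})$.

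**Elimination.** With probability at least $1-K/T$, no false firing occurs at level $\log T$. On this event, arm $1$ is never removed, since
$$\overline m_1>m_1>m_c+\Delta_\star>\underline m_c+\Delta_\star\quad\text{for all }c\ne1.$$
Arm $a$ is removed no later than the first check after both tests have fired, because then
$$\overline m_a\le\ell<\ell'+\Delta_\star\le\underline m_1+\Delta_\star.$$

Write $\sigma=\sigma(\log T)$. If $J=1$ and $\sigma\le b^4$, the lower test has fired before Step 3 begins. Otherwise, arm $a$ receives at most $\sigma+b$ pulls in Step 3 while waiting for it. On the event above, therefore,
$$N_a(T)\le\tau+3b+2b^4\,1\{J\ne1\}+\sigma\,1\{\sigma>b^4\}.$$
The last two terms have expectation $o(1)$, by the bound on $\mathbb P(J\ne1)$, by (12), and because $b^4\ge\log^2T$. The complementary event contributes at most $K$ to $\mathbb EN_a(T)$. Thus
$$\sup_{\mathbf H}\mathbb E_{\mathbf H}[N_a(T)]\le\frac{\log T}\gamma+O\big(\sqrt{\log T}\big).$$
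Divide by $\log T$, let $T\to\infty$, and then let $\gamma\uparrow\mathrm{kl}_\rho(\Delta_a)$. ∎
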